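# Core-Sets and Convex Relaxations of the Densest k-Points Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Densest-kPoints-Mean problem is to select, out of $n$ points in $\Re^d$, the $k$ points of smallest variance. It is a Binary Quadratic Programming problem (BQP), and enumerating core-sets of $t-1$ points solves it within a factor $t/(t-1)$. The usual tools for BQP are linear and semidefinite relaxations. We ask whether they can do better than core-sets, and give two unconditional answers.

First, for every $t\ge2$, the degree-$t$ Sherali–Adams relaxation has integrality gap exactly $t/(t-1)$, and adding the degree-$t$ sum-of-squares constraints does not change this gap. Second, once $k$ and $n/k$ exceed a constant depending on $\epsilon$, every semidefinite relaxation with gap $1+\epsilon$ has size $(n/k)^{\Omega(1/\epsilon)}$. A relaxation built from sampled core-sets has size $(n/k)^{O(1/\epsilon)}\,\mathrm{poly}(n/\epsilon)$, so the exponent is optimal up to a constant factor.

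## 1 Introduction

Picking the most cohesive group out of a data set is a basic task in clustering and outlier removal. Formally, given $n$ points $P=(p_1,\dots,p_n)$ in $\Re^d$ (repetitions allowed), the Densest-kPoints-Mean problem asks for a set $C\subseteq[n]$ of size $k$ minimizing
$$\mathrm{var}(C)=\sum_{i\in C}\|p_i-\mathrm{avg}(C)\|^2,$$
where $\mathrm{avg}(C)$ is the centroid. Let $\mathrm{OPT}(P,k)$ be the minimum. If $x\in\{0,1\}^n$ is the indicator vector of $C$, then $\mathrm{var}(C)$ equals
$$\mathrm{var}_P(x)=\frac1k\sum_{i<j}\|p_i-p_j\|^2x_ix_j .$$

Ding, Ma and Yang [7] showed that this problem is equivalent to BQP with the constraint $\sum_i x_i=k$, and used the equivalence to bring core-sets to BQP. We go the other way and ask how well relaxations of BQP solve the geometric problem. All our ratios refer to $\mathrm{var}$, since the equivalence shifts the objective and does not preserve ratios. We consider two kinds of relaxations.

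**Hierarchies** [13, 18]. Write $x_A=\prod_{i\in A}x_i$ and $\bar x_B=\prod_{i\in B}(1-x_i)$, and reduce polynomials by $x_i^2=x_i$. For $t\ge2$, consider these conditions on a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $t$:

(a) $\tilde{\mathbf E}[1]=1$, and $\tilde{\mathbf E}[(\sum_ix_i-k)x_A]=0$ for $|A|\le t-1$;

(b) $\tilde{\mathbf E}[x_A\bar x_B]\ge0$ for $|A|+|B|\le t$;

(c) $\tilde{\mathbf E}[q^2]\ge0$ for $\deg q\le t/2$.

Let $\mathrm{SA}_t$ be the minimum of $\tilde{\mathbf E}[\mathrm{var}_P]$ under (a) and (b), and let $\mathrm{SOS}_t$ be the minimum under all three. Then $\mathrm{SA}_t\le\mathrm{SOS}_t\le\mathrm{OPT}$.

**General relaxations** [14]. Fix $n$ and $k$. A *relaxation of size $R$* has a feasible region $\mathcal X$, which is the intersection of an affine space with the cone of $R\times R$ positive semidefinite (PSD) matrices. Each $k$-set $C$ has a point $X_C\in\mathcal X$, and each input $P$ has an affine function $\varphi_P$ with $\varphi_P(X_C)=\mathrm{var}(C)$ for all $C$. Only $\varphi_P$ depends on $P$. The *value* on $P$ is $\inf_{\mathcal X}\varphi_P$. Linear programs with $R$ inequalities are a special case.

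For both kinds, the *gap* is the least $\alpha$ such that OPT is at most $\alpha$ times the value on every input, in every dimension.

Among all weights in $[0,1]$ of total $k$, a weighted sum of squared distances to $z$ is smallest on the $k$ points nearest to $z$. So we have:

**Fact 1.1** *If $w\in[0,1]^n$ and $\sum_iw_i=k$, then $\sum_iw_i\|p_i-z\|^2\ge\mathrm{OPT}(P,k)$ for every $z\in\Re^d$.*

**Outline and Contributions.** Section 2 reviews earlier work and the tools we use. Section 3 turns the two core-set algorithms of [7] into relaxations. Section 4 describes a family of random instances. Section 5 shows that both hierarchies have gap exactly $t/(t-1)$ (Theorem 5.3). Section 6 shows that gap $1+\epsilon$ requires size $(n/k)^{1/(32\epsilon)}$ (Theorem 6.2). It was asked in [7] whether the bound $n^{O(1/\epsilon)}$ can be improved when $k\in\omega(1)\cap o(\log n)$. For relaxations, Theorem 6.2 says that it cannot. Section 7 concludes.

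## 2 A Survey: Densest k-Points and Limits of Relaxations

We first list the closest work on the problem. [1] gives exact algorithms in the plane. [11] shows that the centroid of $m$ random points of a set is a $(1+1/m)$-approximate mean in expectation. [7] and [17] give approximation schemes with running time $n^{O(1/\epsilon)}$, and [7] adds a faster sampling scheme for $k=\Omega(n)$. Recently, [19] applied semidefinite programming to the BQP formulation to obtain optimality guarantees. We know of no earlier determination of the gap of a hierarchy for this problem, and of no size lower bound for approximating it.

Several of our techniques have known ancestors. Rounding by conditioning is standard [4]. Subsampled geometric instances appear in [8, 2], and repairing a nearly feasible solution by mixing in noise appears in [16]. Truncating a planted density to low degree is the pseudo-calibration of [3], which [6] uses against general linear programs.

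For general semidefinite relaxations, Lee, Raghavendra and Steurer [14] proved the first superpolynomial lower bounds, and Kothari and Lin [12] recently proved exponential ones for constraint satisfaction problems. Section 6.1 follows the plan of [14]: use quantum entropy to approximate a PSD factorization by low-degree squares, and then restrict to a random set of coordinates. The bound in [14] loses a power of the maximum of the test function, with an exponent that grows with the degree. Our test function is too large for that, so we prove a version that loses this factor only once.

We use the following known results. Here $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms of a matrix, and logarithms are natural.

**Lemma 2.1 ([20])** *Let $Z_j$ be independent $D\times D$ PSD matrices with $\|Z_j\|\le b$ and $\|\sum_j\mathbf EZ_j\|\le\mu$. For $0<\xi\le1$,*
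$$\Pr\Big[\big\|\textstyle\sum_jZ_j\big\|\ge(1+\xi)\mu\Big]\le De^{-\xi^2\mu/(3b)}.$$

**Lemma 2.2 ([9, 10, 14])** *Suppose a relaxation of size $R$ has value at least $\lambda$ on every input in some family. Then there are PSD matrices $A(P)$ and $B(C)$ of order $R+1$ with $\mathrm{var}(C)-\lambda=\mathrm{tr}(A(P)B(C))$ for all $P$ in the family and all $k$-sets $C$.*

This is semidefinite duality, applied in the smallest face of the cone that contains $\mathcal X$.

**Lemma 2.3 (see [21])** *Let $X,Y$ be PSD.*

*(i) (Powers–Størmer) $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_1$.*

*(ii) (Pinsker) If $\mathrm{tr}X=\mathrm{tr}Y=\tau$ and $\mathrm{range}(X)\subseteq\mathrm{range}(Y)$, then $\|X-Y\|_1^2\le2\tau\,\mathrm{tr}\big(X(\log X-\log Y)\big)$.*

We also use the Efron–Stein decomposition [15]. A function $g$ of independent variables $\omega_i$ is an orthogonal sum $\sum_Lg_L$, where $g_L=\sum_{J\subseteq L}(-1)^{|L\setminus J|}\mathbf E[g\mid\omega_J]$. Resampling each variable with probability $\eta$ and averaging multiplies $g_L$ by $(1-\eta)^{|L|}$. We say that $g$ has *degree at most $t$* if it is a sum of functions of at most $t$ variables each.

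## 3 Relaxations using Core-Sets

### 3.1 Enumeration relaxation

Let $\tilde{\mathbf E}$ satisfy (a) and (b), and put $m=t-1$. Draw $(i_1,\dots,i_t)\in[n]^t$ with probability $\tilde{\mathbf E}[x_{i_1}\cdots x_{i_t}]/k^t$. By (a) and (b), this is a probability distribution, and any two positions have joint law $\tilde{\mathbf E}[x_ix_j]/k^2$. So any two of the $t$ points have expected squared distance $\Delta=\frac2k\tilde{\mathbf E}[\mathrm{var}_P]$.

Use the first $m$ points as a core-set, with centroid $z$. Then
$$\|p_{i_t}-z\|^2=\frac1m\sum_{a\le m}\|p_{i_t}-p_{i_a}\|^2-\frac1{m^2}\sum_{a<b\le m}\|p_{i_a}-p_{i_b}\|^2,$$
which has expectation $\Delta(m+1)/(2m)$. Given the core-set, each value of $i_t$ has probability at most $1/k$, because $\tilde{\mathbf E}[x_A(1-x_i)]\ge0$. Fact 1.1 gives
$$\mathrm{OPT}\le k\,\mathbf E\|p_{i_t}-z\|^2=(1+1/m)\,\tilde{\mathbf E}[\mathrm{var}_P].$$

**Theorem 3.1** *For every $t\ge2$, $\mathrm{OPT}\le\frac t{t-1}\mathrm{SA}_t$.*

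### 3.2 Sampling relaxation

For large $k$, fewer core-sets suffice. Let $0<\epsilon\le1$ and $m=\lceil2/\epsilon\rceil$. For $T\in[n]^m$, let $u_T=\frac1m\sum_ae_{T_a}$, where the $e_i$ are the unit vectors of $\Re^n$.

For a $k$-set $C$ with indicator $x$, the matrix $L_C=\mathrm{diag}(x)-xx^{\top}/k$ is an orthogonal projection, and $\mathrm{var}(C)=\mathrm{tr}(GL_C)$ for the Gram matrix $G$ of $P$. For $T\in C^m$, the matrix $Z_T=(u_T-x/k)(u_T-x/k)^{\top}$ has norm at most 1 and is supported on the range of $L_C$. Its average over $C^m$ is $L_C/(km)$.

Draw $M=\lceil100kmn(n/k)^m\rceil$ independent uniform tuples $T_1,\dots,T_M$. The expected number lying in $C^m$ is $\nu\ge100kmn$. By the Chernoff bound and Lemma 2.1, at least $2\nu/3$ of them lie in $C^m$ and their matrices sum to at most $\frac{4\nu}{3km}L_C$, except with probability
$$e^{-\nu/18}+ne^{-\nu/(27km)}<2^{-n}.$$
So we can fix the tuples such that, for every $C$, the average of $Z_{T_j}$ over $T_j\in C^m$ is at most $\epsilon L_C/k$.

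Our relaxation minimizes $\mathrm{tr}(GL)$ over a symmetric matrix $L$ and numbers $y_j,y_{j,i}$, subject to
$$0\le y_{j,i}\le y_j,\qquad\sum_jy_j=1,\qquad\sum_iy_{j,i}=ky_j,$$
$$\sum_{j,i}y_{j,i}(e_i-u_{T_j})(e_i-u_{T_j})^{\top}\preceq(1+\epsilon)L.$$

To represent $C$, take $L=L_C$, let $y_j$ be uniform on the tuples in $C^m$, and put $y_{j,i}=y_jx_i$. This is feasible because $\sum_{i\in C}(e_i-u_T)(e_i-u_T)^{\top}=L_C+kZ_T$. For any feasible point, multiply the last constraint by $G$, take traces, and apply Fact 1.1 for each $j$. This gives $\mathrm{OPT}\le(1+\epsilon)\mathrm{tr}(GL)$.

**Theorem 3.2** *For $0<\epsilon\le1$, there is a relaxation with gap at most $1+\epsilon$ and size $O\big(\epsilon^{-1}n^3(n/k)^{\lceil2/\epsilon\rceil}\big)$.*

## 4 Random Points vs. Planted Clusters

Both lower bounds use random points that contain no dense cluster, although they contain many small pieces of one.

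Fix $s,\delta>0$ and $a\ge1$ with $ae^{4\delta}<1+s$. Let $h\le1/2$ be a grid width that is small enough in terms of $s,a,\delta$. Then fix an integer $K$, and let $d\to\infty$. Put
$$V(u)=(2\pi eu/h^2)^{d/2},\qquad r=\sqrt{1+s}+h,\qquad\Omega=\{p\in h\mathbb Z^d:\|p\|\le r\sqrt d\}.$$

The number of grid points in a ball of radius $u\sqrt D$ in $\Re^D$, multiplied by $h^D$, lies between the volumes of the balls of radii $(u\pm h/2)\sqrt D$. In particular, this number is at most $(2\pi e(u+h/2)^2/h^2)^{D/2}$, and for large $d$,
$$V(1+s)\le|\Omega|\le e^{\delta d}V(1+s).\tag{1}$$

Let
$$N=\Big\lfloor e^{-2\delta d}\big((1+s)/a\big)^{d/2}\Big\rfloor .$$
The random instance $P$ has an independent uniform point $p_v\in\Omega$ for each $v=(i,j)\in[K]\times[N]$. We call $i$ the *color* of $v$.

**Lemma 4.1** *For every $\ell$, $\Pr[\mathrm{OPT}(P,\ell)\le a\ell d]\le|\Omega|\,(Ke^{-\delta d})^\ell$.*

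*Proof.* Suppose $\omega_1,\dots,\omega_\ell\in\Omega$ have $\mathrm{var}\le a\ell d$. Round each coordinate of their centroid toward zero, to get $z\in\Omega$. Then $(\omega_1-z,\dots,\omega_\ell-z)$ is a grid point of $\Re^{\ell d}$ with squared norm at most $(a+h^2)\ell d$. For small $h$, there are at most $(e^{\delta d}V(a))^\ell$ such grid points. So the probability is at most
$$(KN)^\ell\,|\Omega|\,\big(e^{\delta d}V(a)/|\Omega|\big)^\ell .$$
By (1), $N\le e^{-2\delta d}|\Omega|/V(a)$, and the lemma follows. □

Next we build the cluster. For $j\ge0$, let
$$a_j=1+\frac s{1+js},\qquad\Lambda_j=e^{2\delta d}\Big(\frac{1+s}{a_j}\Big)^{d/2}.$$
Note that $1\le\Lambda_0\le\Lambda_1\le\cdots$. For a distribution on $\Omega^K$ and $J\subseteq[K]$, let $W_J(\omega_J)=|\Omega|^{|J|}\Pr[\omega_J]$ be the density of its marginal on $J$.

**Lemma 4.2** *For large $d$, there is a distribution $\mathcal D$ on $\Omega^K$ such that:*

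*(i) on its support, $\|\omega_i-\omega_j\|^2\le2(1+\delta)d$ for all $i,j$;*

*(ii) $W_{J\cup\{i\}}\le\Lambda_{|J|}W_J$ everywhere, for all $J$ and $i\notin J$.*

*Proof.* Let $Y_i=c+g_i$, where $c\sim\mathcal N(0,sI)$ and $g_1,\dots,g_K\sim\mathcal N(0,I)$ are independent. Round $Y_i$ to the nearest grid point $\omega_i$, and let $\mathcal D_0$ be the resulting law.

Given $Y_J$, each coordinate of $Y_i$ is Gaussian with variance $a_{|J|}$. Its rounding has entropy at least its differential entropy minus $\log h$. Conditioning only on the rounded values can only increase this entropy. So $-\log\mathcal D_0(\omega_i\mid\omega_J)$ is a sum of $d$ independent identically distributed terms, with total mean at least $\log V(a_{|J|})$. By the law of large numbers, with probability $1-o(1)$ the tuple lies in $\Omega^K$, satisfies (i), and has
$$\mathcal D_0(\omega_i\mid\omega_J)\le e^{\delta d/2}/V(a_{|J|})\quad\text{for all }J\text{ and }i\notin J.$$
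Delete all other tuples.

Next, whenever the remaining mass of some partial tuple $\omega_J$ is positive but below $2^{-K-1}\mathcal D_0(\omega_J)$, delete all tuples extending it. Each partial tuple is used at most once, so these steps delete mass at most $1/2$. Normalize what remains to get $\mathcal D$. Its conditional probabilities are at most $2^{K+1}e^{\delta d/2}/V(a_{|J|})$. Together with (1), this gives (ii). □

## 5 The Exact Gap of the Hierarchies

Fix $t\ge2$ and let $m=t-1$. Take $\delta$ small, $a=a_me^{-10\delta}$ and $K=k$. Then $\theta=\Lambda_m/N$ is at most $2e^{-\delta d}$. Since $|\Omega|=e^{O(d)}$ does not depend on $k$, Lemma 4.1 lets us fix $k\ge t$ so large that
$$\mathrm{OPT}(P,k)>akd\quad\text{with probability }1-o(1).\tag{2}$$
We construct a solution of (a)–(c) with value close to $kd$.

### 5.1 Local consistency

We pass from $\mathcal D$ to $P$ one color at a time. An *unsampled* color has one label for each point of $\Omega$. A *sampled* color $i$ has the $N$ labels $v=(i,j)$, carrying the points $p_v$. At stage $i$, the colors $1,\dots,i$ are sampled.

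Call a set $A$ of labels *rainbow* if its colors are distinct. If $A$ is rainbow with color set $J$ and points $p_A$, let $y_A$ be $W_J(p_A)$ divided by the product of the numbers of labels of the colors in $J$. Otherwise let $y_A=0$. At stage 0, $y_A$ is the probability of $A$ under $\mathcal D$.

Call color $i$ *regular* if
$$\frac1N\sum_{j=1}^NW_{J\cup\{i\}}(\omega_J,p_{(i,j)})=(1\pm\theta^{1/3})\,W_J(\omega_J)$$
for all $J\not\ni i$ with $|J|\le m$ and all $\omega_J\in\Omega^J$. This event depends only on the points of color $i$.

**Lemma 5.1** *Each color is regular with probability $1-o(1)$. Suppose all sampled colors are regular. If $A$ is rainbow, $F$ is a set of colors not in $A$, and $|A|+|F|\le t$, then*
$$\sum_{B\text{ rainbow with color set }F}y_{A\cup B}=(1\pm o(1))\,y_A,$$
*uniformly in $A$ and $F$.*

*Proof.* The left side in the definition of regularity is a sum of independent terms in $[0,\theta W_J]$, with total mean $W_J$. By the Chernoff bound, each of the $e^{O(d)}$ conditions fails with probability at most $2\exp(-\theta^{-1/3}/3)$. For the second claim, sum out the colors of $F$ one by one. Summing out an unsampled color is exact. □

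### 5.2 Positive semidefiniteness

An *assignment* gives each color either a label or the blank symbol $\bot$. Let $z_v$ indicate that label $v$ is chosen. The monomials $z_A$ with $A$ rainbow form a basis of the functions on assignments. Fix $0<\gamma\le1/2$, put $\beta=1-\gamma$, and define
$$\tilde{\mathbf E}[z_A]=\beta^{|A|}y_A .$$

**Lemma 5.2** *With probability $1-o(1)$, at stage $k$ we have $\tilde{\mathbf E}[q^2]\ge0$ for all $q=\sum_{|A|\le t/2}q_Az_A$.*

*Proof.* Let $Q(q)=\tilde{\mathbf E}[q^2]$ and $D(q)=\sum_Aq_A^2y_A$. We show that with probability $1-o(1)$, each stage satisfies $Q\succeq cD$ for some $c>0$ independent of $d$.

At stage 0, $\tilde{\mathbf E}$ is a true expectation: draw from $\mathcal D$, and blank each color independently with probability $\gamma$. Let $q(B)$ be the value of $q$ when exactly the labels in $B$ are chosen. This event has probability at least $\gamma^ky_B$. Möbius inversion gives $q_A=\sum_{B\subseteq A}\pm q(B)$, so
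$$D(q)\le2^k\sum_Bq(B)^2\sum_{A\supseteq B}y_A\le4^k\sum_Bq(B)^2y_B\le(4/\gamma)^kQ(q).$$

Now suppose that $Q\succeq cD$ at stage $i-1$ and that the sampled colors are regular. Write $q=f+\sum_vz_vg_v$, where $v$ runs over the labels of color $i$, and $f,g_v$ involve only the other colors. For $\omega\in\Omega$, viewed as a label of the unsampled color $i$, put $y_A^\omega=|\Omega|\,y_{A\cup\{\omega\}}$ and
$$M_\omega(f,g)=\sum_{A,B}f_Ag_B\,\beta^{|A\cup B|+1}y^\omega_{A\cup B},\qquad D_\omega(g)=\sum_Bg_B^2\,y_B^\omega .$$
Below, $f$ has degree at most $t/2$ and $g$ has degree at most $t/2-1$. Both before and after color $i$ is sampled,
$$\begin{aligned}Q(q)&=Q(f)+\operatorname{avg}_v\big[2M_{p_v}(f,g_v)+M_{p_v}(g_v,g_v)\big],\\ D(q)&=D(f)+\operatorname{avg}_vD_{p_v}(g_v).\end{aligned}\tag{3}$$
Sampling only replaces the average over $\Omega$ by an average over $N$ random points. Taking $f=0$ and a single nonzero $g_v$ shows that $M_\omega(g,g)\ge cD_\omega(g)$.

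The sets $A\cup B\cup\{\omega\}$ have size at most $t$. Grouping terms by color set, Lemmas 5.1 and 4.2 give
$$\sum_By^\omega_{A\cup B}\le2^{k+1}y_A^\omega\le2^{k+1}\Lambda_my_A,\qquad\sum_Ay^\omega_{A\cup B}\le2^{k+1}y_B^\omega .$$
By Cauchy–Schwarz, $M_\omega(f,g)^2\le4^{k+1}\Lambda_mD(f)D_\omega(g)$. In the same way, $Q(f)\le2^{k+1}D(f)$. Hence the Schur complement
$$Z_\omega(f)=\sup_g\Big[-2M_\omega(f,g)-M_\omega(g,g)+\tfrac c2D_\omega(g)\Big]$$
is a PSD quadratic form, and $Z_\omega(f)\le(2\cdot4^{k+1}/c)\,\Lambda_mD(f)$.

Before sampling, $Q(q)-\frac c2D(q)\ge\frac c2D(f)$. Minimizing over the $g_v$ in (3) gives $\mathbf E_\omega Z_\omega\preceq Q-cD$, as forms in $f$. Discard the coordinates with $y_A=0$, on which all these forms vanish. The form $G=Q-\frac{3c}4D$ is then positive definite, and
$$\tfrac c4D\preceq G\preceq2^{k+1}D,\qquad\mathbf E_\omega Z_\omega\preceq G,\qquad Z_\omega/N\preceq O(\theta)\,G .$$
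Apply Lemma 2.1 in a basis where $G$ is the identity. Except with probability $e^{O(d)}\exp(-\Omega(\theta^{-1/3}))=o(1)$, the sample satisfies
$$\operatorname{avg}_vZ_{p_v}\preceq(1+\theta^{1/3})G\preceq Q-\tfrac c2D .$$
By (3), $Q\succeq\frac c2D$ at stage $i$. □

### 5.3 The gap

Fix an instance on which (2) holds, all colors are regular, and the conclusion of Lemma 5.2 holds. Let $z_{i,\bot}=1-\sum_jz_{(i,j)}$. A blank color will select its first point:
$$x_{(i,1)}=z_{(i,1)}+z_{i,\bot},\qquad x_{(i,j)}=z_{(i,j)}\quad(j>1).$$
On every assignment, $x$ is a 0/1 vector with sum $k$, so (a) holds. Since $x$ is affine in $z$, Lemma 5.2 gives (c).

A product in (b) is a 0/1 function of at most $t$ colors. It is therefore a sum of terms $z_A\prod_{i\in F}z_{i,\bot}$, with $A$ and $F$ as in Lemma 5.1. By that lemma,
$$\tilde{\mathbf E}\Big[z_A\prod_{i\in F}z_{i,\bot}\Big]=\beta^{|A|}y_A\sum_{F'\subseteq F}(-\beta)^{|F'|}(1\pm o(1))=\beta^{|A|}y_A\big(\gamma^{|F|}\pm o(1)\big)\ge0 .$$
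So (b) holds.

In particular, $\tilde{\mathbf E}$ is a true distribution on any two colors. If neither is blank, their points have squared distance at most $2(1+\delta)d$, by Lemma 4.2. The other case has probability at most $3\gamma$, and the squared distance is then at most $4r^2d$. Hence $\mathrm{SOS}_t\le(1+\delta+6\gamma r^2)kd$. By (2), the gap is at least
$$\frac{a_me^{-10\delta}}{1+\delta+6\gamma r^2}.$$
Let $\gamma,\delta\to0$ and then $s\to\infty$. The bound tends to $1+1/m$. Together with Theorem 3.1, this proves:

**Theorem 5.3** *For every $t\ge2$, the gaps of $\mathrm{SA}_t$ and $\mathrm{SOS}_t$ for the Densest-kPoints-Mean problem, over all $n$ and $k$, are both exactly $t/(t-1)$.*

For $t=2$, the standard semidefinite relaxation of BQP has gap exactly 2. This is the ratio already guaranteed by trying each input point as the center.

## 6 A Lower Bound for All Relaxations

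### 6.1 From factorizations to low-degree squares

In this subsection, $\Omega$ is any finite set and $P$ is uniform in $\Omega^{[K]\times[N]}$. A *transversal* $S\subseteq[K]\times[N]$ has one element of each color, and $P_S\in\Omega^K$ lists its points. Expectations over $S$ are uniform.

**Lemma 6.1** *Fix $K,t$ and $b,\kappa>0$, and let $N$ be large enough in terms of these. Let $H:\Omega^K\to\Re$ satisfy $\mathbf E|H|\le b$ and $|H|\le\Gamma$, where $\Gamma\ge1$, and let $\mathbf E[Hg^2]\ge0$ for all $g$ of degree at most $t$. Suppose that*
$$f(P,S)=\mathrm{tr}(A(P)B(S))\in[0,1]$$
*for PSD matrices of order $R$, and that $\mathbf E_P[H(P_S)f(P,S)]\le-\kappa$ for every transversal $S$. Then $R\,\Gamma\ge(N/\log^3N)^{t+1}$.*

*Proof.* Suppose not. Then $\log R$ and $\log\Gamma$ are $O(\log N)$. Let $\eta=1/\log^2N$.

*Step 1: rescaling* (compare [5]). Restrict to the span of the ranges of the $B(S)$. Choose a convex combination of the $B(S)$ with the largest determinant, and change basis so that it is the identity, transforming $A$ so as to preserve $f$. Moving the combination toward $B(S)$ cannot increase the determinant, so $\mathrm{tr}B(S)\le R$. Also $\mathrm{tr}A(P)\le1$, since it is an average of values of $f$.

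*Step 2: finding a stable set of coordinates.* For $U\subseteq[K]\times[N]$, let $A_U=\mathbf E[A\mid P_U]$. We still have $\mathrm{tr}(A_UB(S))\in[0,1]$. Let $\Phi_U$ be the $N^KR\times R$ matrix that stacks the blocks
$$N^{-K/2}\,\mathbf 1[S\subseteq U]\,|H(P_S)|^{1/2}B(S)^{1/2},$$
one for each $S$. Put $\rho_U=\Phi_UA_U\Phi_U^{\top}$. This PSD matrix is a function of $P_U$. It has rank at most $R$, trace at most $\Gamma$, and expected trace at most $b$.

Let $\psi(X)=\mathrm{tr}(X\log X)$. We use the inequality
$$-u\log u\le u\log(1/\xi)+\xi\qquad(u\ge0,\ \xi>0).\tag{4}$$
Taking $\xi=1/R$ for the lower bound, we get
$$-\mathrm{tr}(\rho_U)\log R-1\le\psi(\rho_U)\le\mathrm{tr}(\rho_U)\log\Gamma .$$
So $|\mathbf E\psi(\rho_U)|=O(\log N)$.

Start with $U_0=[K]\times[N]$. Obtain $U_{j+1}$ from $U_j$ by deleting each element with probability $\eta$, independently of everything else. For a given $j$, write $U=U_j$ and $U'=U_{j+1}$, and let $\Pi$ project onto the blocks with $S\subseteq U'$. Put
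$$\sigma=\Pi\rho_U\Pi=\Phi_{U'}A_U\Phi_{U'}^{\top},\qquad\Delta=\mathrm{tr}\rho_U-\mathrm{tr}\sigma .$$
Then $\mathbf E[\sigma\mid U,U',P_{U'}]=\rho_{U'}$. A transversal loses an element with probability at most $K\eta$, so $\mathbf E\Delta\le bK\eta$.

By interlacing, the $R$ largest eigenvalues of $\sigma$ fall below those of $\rho_U$ by amounts $u_i\ge0$ with sum $\Delta$. Since $u\log u$ is superadditive, (4) gives
$$\psi(\sigma)-\psi(\rho_U)\le-\sum_iu_i\log u_i\le\Delta\log(R/\eta)+\eta .$$
Therefore
$$\chi_j:=\mathbf E[\psi(\sigma)-\psi(\rho_{U'})]\le\mathbf E\psi(\rho_{U_j})-\mathbf E\psi(\rho_{U_{j+1}})+O(\eta\log N).$$
Summed over $j<\lfloor1/\eta\rfloor$, the right side telescopes to $O(\log N)$. Fix such a $j$ with $\chi_j\le O(\eta\log N)=o(1)$.

Because $\rho_{U'}$ is the conditional mean of $\sigma$, we have $\chi_j=\mathbf E\,\mathrm{tr}\big(\sigma(\log\sigma-\log\rho_{U'})\big)$. Form the direct sums of $\sigma$ and of $\rho_{U'}$ over all outcomes, weighted by their probabilities. Lemma 2.3(ii) gives $(\mathbf E\|\sigma-\rho_{U'}\|_1)^2\le2b\chi_j$. Also, by Cauchy–Schwarz,
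$$\|\rho_U-\sigma\|_1\le2\|(I-\Pi)\rho_U\|_1\le2\sqrt{\Delta\,\mathrm{tr}\rho_U}.$$
Together these give
$$\mathbf E\|\rho_U-\rho_{U'}\|_1=o(1).\tag{5}$$

*Step 3: a stable square root.* Take a singular value decomposition $\Phi_UA_U^{1/2}=O_1\Sigma O_2^{\top}$, where $O_1$ has $R$ orthonormal columns and $O_2$ is orthogonal. Let $G=A_U^{1/2}O_2O_1^{\top}$, chosen as a function of $U$ and $P_U$. Then
$$GG^{\top}=A_U,\qquad\Phi_UG=\rho_U^{1/2}.$$

Obtain $P'$ from $P$ by resampling the points outside $U'$. The two instances have the same $\Phi_{U'}$ and the same $\rho_{U'}$. Hence
$$\Pi\,\Phi_U(P)\big(G(P)-G(P')\big)=\Pi\big(\rho_U(P)^{1/2}-\rho_U(P')^{1/2}\big).$$
By (5) and Lemma 2.3(i), this matrix has expected squared Frobenius norm $o(1)$. The blocks outside $\Pi$ contribute at most $4bK\eta$, because $\|B(S)^{1/2}G\|_F\le1$ always. So
$$\mathbf E\big\|\Phi_U(P)\big(G(P)-G(P')\big)\big\|_F^2=o(1).$$

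For a matrix-valued function $g$ of $(U,P,S)$, define the seminorm
$$\|g\|_H^2=\mathbf E\big[\mathbf 1[S\subseteq U]\,|H(P_S)|\,\|g\|_F^2\big].$$
Let $\bar G=\mathbf E[G(P')\mid U,P]$, and put $g=B(S)^{1/2}G$ and $\bar g=B(S)^{1/2}\bar G$. Then $\|g\|_H^2\le b$, and Jensen's inequality gives $\|g-\bar g\|_H=o(1)$.

*Step 4: reducing the degree.* For fixed $U$, the Efron–Stein decomposition gives $\bar G=\sum_{L\subseteq U}(1-\eta)^{|L|}G_L$, where $\sum_L\mathbf E\|G_L\|_F^2=\mathbf E\,\mathrm{tr}A\le1$. Obtain $\hat g$ from $\bar g$ by keeping only the terms with $|L\cap S|\le t$. For every $L$,
$$(1-\eta)^{2|L|}\Pr_S\big[|L\cap S|>t\big]\le e^{-2\eta|L|}\frac{(|L|/N)^{t+1}}{(t+1)!}\le(2\eta N)^{-(t+1)}.$$
Bound $|H|$ by $\Gamma$ and $\|B(S)\|$ by $R$, and use orthogonality. This gives
$$\|\bar g-\hat g\|_H^2\le R\,\Gamma\,(2\eta N)^{-(t+1)}=o(1).$$

Fix $U$, $S$ and the points outside $S$. Every entry of $\hat g$ then has degree at most $t$ in $P_S$. So $\mathbf E\big[\mathbf 1[S\subseteq U]H(P_S)\|\hat g\|_F^2\big]\ge0$. By Cauchy–Schwarz,
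$$\mathbf E\big[\mathbf 1[S\subseteq U]H(P_S)\|g\|_F^2\big]\ge-\|g-\hat g\|_H\,\|g+\hat g\|_H=-o(1).$$
On the other hand, $\|g\|_F^2=\mathbf E[f\mid P_U]$, and $H(P_S)$ is a function of $P_U$ when $S\subseteq U$. So the left side is at most
$$-\kappa\Pr[S\subseteq U]=-\kappa(1-\eta)^{Kj}\le-\kappa4^{-K},$$
a contradiction. □

### 6.2 The size bound

Let $0<\epsilon\le1/16$, and consider a relaxation for $(n,k)$ with size $R$ and gap at most $1+\epsilon$. Use the construction of Section 4 with
$$s=2\epsilon,\qquad a=(1+\epsilon)(1+2\delta),\qquad t=\lceil1/(16\epsilon)\rceil,\qquad K=2\ell .$$
The constants $\delta$ and $\ell\ge t$ are chosen below and depend only on $\epsilon$.

**The test function.** Let $H$ be the part of degree at most $2t$ of the density of $\mathcal D$:
$$H=\sum_{|L|\le2t}\ \sum_{J\subseteq L}(-1)^{|L\setminus J|}W_J .$$
Then $\mathbf E[Hg]=\mathbf E_{\mathcal D}[g]$ whenever $g$ has degree at most $2t$. In particular, $\mathbf E[Hg^2]\ge0$ when $g$ has degree at most $t$. Also $\mathbf E|H|\le3^K$, and by Lemma 4.2,
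$$|H|\le\Gamma:=3^K\Lambda_0\cdots\Lambda_{2t-1}.$$

We have
$$\log\frac{1+s}{a_j}=\log\Big(1+\frac{js^2}{1+(j+1)s}\Big)\le\frac{js^2}{1+s},\qquad\log\frac{1+s}{1+\epsilon}\ge\frac\epsilon{1+s}.$$
The ratio of these two bounds is $4j\epsilon$, and $\sum_{j<2t}4j\epsilon\le8\epsilon t^2$. So we can fix $\delta\le1$ so small that $ae^{4\delta}<1+s$ and, for every fixed $K$ and all large $d$,
$$\Gamma\le N^{8\epsilon t^2+1/8}.\tag{6}$$
Call $P$ *good* if $\mathrm{OPT}(P,\ell)>a\ell d$. By Lemma 4.1, we can fix $\ell$ so large that $\Gamma\Pr[P\text{ is not good}]=o(1)$.

**The inputs.** Assume $k\ge K$, and take the largest $d$ with $N\le n/k$. Then $N=\Omega(n/k)$. Write $k=k_1+\dots+k_K$ with parts as equal as possible, so that $1\le k_i\le k/\ell$. Replace each point of color $i$ by $k_i$ copies. Add $n-kN$ further points, very far from $\Omega$ and from each other.

If $P$ is good, this input has optimum at least $akd$. Indeed, a $k$-set containing a far point has large variance. If a $k$-set instead has $c_v$ copies of each $p_v$, then the weights $w_v=c_v\ell/k$ lie in $[0,1]$ and sum to $\ell$. By Fact 1.1, its variance is at least $(k/\ell)\,\mathrm{OPT}(P,\ell)>akd$. So the relaxation has value at least $(1+2\delta)kd$ on all these inputs.

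**The factorization.** For a transversal $S$, let $C_S$ consist of all copies of its elements. This is a $k$-set of indices that does not depend on $P$. Write $\mathrm{var}(C_S)=kd\,F(P_S)$, where
$$F(\omega)=\frac1{k^2d}\sum_{i<j}k_ik_j\|\omega_i-\omega_j\|^2 .$$
We have $0\le F\le r^2\le4$. Since $F$ has degree 2, Lemma 4.2 gives $\mathbf E[HF]=\mathbf E_{\mathcal D}[F]\le1+\delta$. Define
$$f(P,S)=\mathbf 1[P\text{ is good}]\cdot\frac{F(P_S)-1-2\delta}4\in[0,1].$$
By Lemma 2.2, $f$ has a PSD factorization of order $R+1$, where $A(P)=0$ if $P$ is not good. Since $\mathbf EH=1$, for every $S$ and large $d$,
$$\mathbf E_P[H(P_S)f(P,S)]\le-\frac\delta4+\Gamma\Pr[P\text{ is not good}]\le-\frac\delta8 .$$

So Lemma 6.1 applies, with constants that depend only on $\epsilon$. Finally,
$$t+1-8\epsilon t^2=\frac1{32\epsilon}+1-8\epsilon\Big(t-\frac1{16\epsilon}\Big)^2\ge\frac1{32\epsilon}+\frac12 .$$
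With (6), this gives $R+1\ge N^{1/(32\epsilon)+1/4}$ when $n/k$ is large. Since $N=\Omega(n/k)$, we have proved:

**Theorem 6.2** *For every $0<\epsilon\le1/16$, there is a $k_0$ such that the following holds whenever $k\ge k_0$ and $n/k\ge k_0$. Every relaxation of the Densest-kPoints-Mean problem with gap at most $1+\epsilon$ has size at least $(n/k)^{1/(32\epsilon)}$. This holds even if the gap is required only in dimension $O_\epsilon(\log(n/k))$.*

By Theorems 3.2 and 6.2, the smallest relaxation with gap $1+\epsilon$ has size $n^{\Theta(1/\epsilon)}$ throughout the range $k_0\le k\le n^{0.99}$.

## 7 Conclusion and Future Work

We compared core-sets with convex relaxations on the Densest-kPoints-Mean problem. In the worst case, degree $t$ of either hierarchy gives exactly the guarantee of a core-set of $t-1$ points. No linear or semidefinite relaxation improves the exponent $1/\epsilon$ by more than a constant factor.

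Some questions remain. For $k_0\le k\le n^{o(1)}$, the best exponent of $n$ lies between $1/(32\epsilon)$ and $\lceil1/\epsilon\rceil+1$, and we do not know its leading constant. Our lower bounds concern relaxations whose feasible region is fixed in advance, so they do not bound the running time of arbitrary algorithms. It would also be interesting to find natural hierarchies, and their exact gaps, for the Center and Median versions, whose objectives are not quadratic in $x$.
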